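# WHICH UNCERTAINTY STRUCTURES ADMIT AN EXACT MULTIPLIER RELAXATION?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study robust performance of well-posed interconnections with complex data and block-diagonal uncertainty. Each block is either full and norm-bounded, or a repeated scalar ranging over a bounded infinite set cut out by finitely many disks, half-planes and disk exteriors. For all block sizes, we determine the structures for which some multiplier set with a finite LMI description, however large, is free of conservatism. They are: one block, two full blocks, and an arbitrary block together with one non-repeated complex scalar in a disk (or in a set whose boundary consists of circles and points). The last case goes beyond the exactness range of (D,G)-scalings. It yields an exact Kalman-Yakubovich-Popov inequality, of twice the plant order, for one scalar time-invariant dynamic uncertainty. For every other structure, including two real scalars and three complex scalars, there is a fixed plant whose achievable performance indices have no LMI description.

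**Keywords:** Robust performance, structured singular value, full block multipliers, KYP Lemma, semidefinite representability

## 1. INTRODUCTION

Multipliers turn robust performance questions into linear matrix inequalities (LMIs). By the full block S-procedure nothing is lost if all valid multipliers are admitted (Iwasaki and Hara, 1998; Scherer, 2001). Computation, however, requires a multiplier set with a finite LMI description. The classical (D,G)-scalings are lossless for all block sizes precisely when the performance channel is accompanied by one block or by two full blocks (Packard and Doyle, 1993; Meinsma *et al.*, 1997). Scherer (2003) extended these cases to more general ranges and showed how to verify exactness for individual instances. Later work supplied hierarchies that are exact in the limit (Scherer, 2005; Scherer and Hol, 2006). These results concern particular multiplier sets. They leave open whether a better set would remove the gap altogether. Hardness results (Toker and Özbay, 1995) do not decide this, since they say nothing about LMIs of unrestricted size for a fixed structure.

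This paper settles the question for the full and the bounded repeated blocks of (Scherer, 2003). There is exactly one further exact case: a single complex scalar can be added to any one block at no loss. If the other block is the frequency variable, we obtain a necessary and sufficient LMI for robust performance on the whole imaginary axis, without gridding or dynamic scalings. All remaining structures are reduced to six small ones, and for each of these we rule out every LMI description. This part builds on the sum-of-squares criterion of Scheiderer (2018).

## 2. ROBUST PERFORMANCE AND MULTIPLIER SETS

Let $H$ be a complex matrix with blocks $A,B,C,D$, typically the frequency response of a generalized plant at one frequency. Consider
$$z=Aw+B\xi,\qquad \eta=Cw+D\xi,\qquad w=\Delta z,$$
with $\Delta$ in a compact set $\boldsymbol\Delta_c$. We call $H$ *well-posed* if
$$\det(I-A\Delta)\ne0\quad\text{for all }\Delta\in\boldsymbol\Delta_c.\tag{1}$$
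Then $\eta=(\Delta\star H)\xi$ with $\Delta\star H=D+C\Delta(I-A\Delta)^{-1}B$. A *performance index* is a Hermitian matrix $P_p$ with positive semi-definite right-lower block, and $\pi(\xi,\eta)$ denotes its Hermitian form. Robust performance means
$$\begin{pmatrix}I\\ \Delta\star H\end{pmatrix}^*P_p\begin{pmatrix}I\\ \Delta\star H\end{pmatrix}<0\quad\text{for all }\Delta\in\boldsymbol\Delta_c.\tag{2}$$
Let $\mathcal I(H)$ be the convex set of all indices satisfying (2). A Hermitian multiplier $P$ certifies (2) if
$$\begin{pmatrix}\Delta\\ I\end{pmatrix}^*P\begin{pmatrix}\Delta\\ I\end{pmatrix}\ge0\quad\text{for all }\Delta\in\boldsymbol\Delta_c,\tag{3}$$
$$\begin{pmatrix}I&0\\A&B\end{pmatrix}^*P\begin{pmatrix}I&0\\A&B\end{pmatrix}+\begin{pmatrix}0&I\\C&D\end{pmatrix}^*P_p\begin{pmatrix}0&I\\C&D\end{pmatrix}<0.\tag{4}$$
Condition (3) says that $P$ is nonnegative on the *graph* of $\boldsymbol\Delta_c$, the closed cone of all pairs $(w,z)=(\Delta z,z)$.

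We let $\boldsymbol\Delta_c$ consist of all $\mathrm{diag}(\Delta_1,\dots,\Delta_m)$, $m\ge1$, with independent blocks of two kinds.

**Full blocks.** $\Delta_k$ is a complex matrix of fixed, possibly rectangular, size with $\|\Delta_k\|\le1$. Ellipsoidal blocks take this form after an affine substitution.

**Repeated scalar blocks.** $\Delta_k=\delta_kI_{n_k}$ with $\delta_k\in\boldsymbol\delta_k$. The set $\boldsymbol\delta_k\subset\mathbb C$ is bounded and infinite, and it is the intersection of finitely many *regions*. A region is a closed disk, a closed half-plane or the complement of an open disk. Real intervals, circles, disks, lenses and polygons are examples.

The boundary $\partial\boldsymbol\delta_k$ is the union of finitely many *pieces*, namely the intersections of $\boldsymbol\delta_k$ with the boundaries of the regions. Each piece is a whole circle or a finite union of points and compact arcs, where segments count as arcs. At least one piece is infinite, because a bounded set with finite boundary is finite.

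We call a scalar block *round* if $n_k=1$ and $\partial\boldsymbol\delta_k$ is a finite union of circles and points. The main example is a $1\times1$ full block, which may be regarded as a block of either kind. A real parameter is not round.

A set is an *LMI set* if it equals $\{x:\ L(x,y)\ge0\text{ for some }y\}$ for an affine symmetric matrix function $L$. Linear equations and strict or complex LMIs can all be expressed in this way. A set $\boldsymbol P$ of Hermitian matrices is *exact* if, for every well-posed $H$ and every index, (2) holds if and only if (4) has a solution $P\in\boldsymbol P$. The size of the performance channel is arbitrary. Well-posedness is assumed throughout and is not part of the test.

## 3. WHEN DOES AN EXACT RELAXATION EXIST?

*Theorem 1.* For every structure $\boldsymbol\Delta_c$ of Section 2 the following are equivalent.

- (a) There is an exact multiplier set which is an LMI set.
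- (b) $\mathcal I(H)$ is an LMI set for every well-posed complex $H$.
- (c) Either $m=1$, or $m=2$ and both blocks are full, or $m=2$ and at least one block is round.

The necessity of (c) rests on the following notion. Let $X\subset\mathbb C^l$ be closed, semialgebraic and invariant under multiplication by complex scalars. We say that $X$ has *property* (S) if there is a finite-dimensional space $U$ of real semialgebraic functions on $X$, bounded on bounded sets, such that every Hermitian form which is nonnegative on $X$ is a sum of squares of elements of $U$. We need three model cones:
$$\begin{aligned}\mathsf T_n&=\{(z,w)=(\alpha y,\beta y):\ y\in\mathbb C^n,\ \alpha,\beta\in\mathbb R\},\\ \mathsf R&=\{(x_1,x_2)=(\alpha y,\beta y):\ y\in\mathbb C,\ \alpha,\beta\ge0\},\\ \mathsf Q&=\{(u_0,u_1,u_2)\in\mathbb C^3:\ \mathrm{Im}(u_2\bar u_0)=|u_1|^2\}.\end{aligned}$$

*Theorem 2.* None of the following cones has property (S):
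$$\mathsf T_1\times\mathsf T_1\times\mathsf T_1,\quad \mathsf T_2\times\mathsf T_2,\quad \mathsf T_2\times\mathsf Q,\quad \mathsf R\times\mathsf T_2,\quad \mathsf R\times\mathsf Q,\quad \mathsf R\times\mathsf R.$$

The lemmas used in the two proofs are collected in Section 7.

**Proof of Theorem 1.** Since (4) is an LMI in $(P,P_p)$, (a) implies (b).

*(c) implies (a).* Replace each $\boldsymbol\delta_k$ by its boundary, keep the full blocks, and let $G$ be the graph of this smaller structure. Let $\boldsymbol P$ be the set of all Hermitian matrices which are nonnegative on $G$.

We first recall why $\boldsymbol P$ is exact. If (4) holds with $P\in\boldsymbol P$, then (2) holds on the smaller structure. For fixed $\xi$ the function $\pi(\xi,(\Delta\star H)\xi)$ is subharmonic in each $\delta_k$, since $\pi$ is convex in $\eta$. The maximum principle gives (2).

Conversely, assume (2). By well-posedness and Lemma 6 there are $K,\varepsilon>0$ such that
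$$h(w,z,\xi)=\pi(\xi,Cw+D\xi)-K|z-Aw-B\xi|^2+\varepsilon(|w|^2+|\xi|^2)$$
is negative at all nonzero $(w,z,\xi)$ with $(w,z)\in G$. In particular $h(0,0,\cdot)$ is negative definite. Hence $-\max_\xi h$ is a Hermitian form in $(w,z)$, and its matrix $P$ lies in $\boldsymbol P$. The sum of this form and $h$ is nonpositive. Setting $z=Aw+B\xi$ gives (4).

It remains to describe $\boldsymbol P$ by LMIs. We use three classical facts.

- If the real quadratic form $q$ takes a positive value, a real quadratic form $f$ is nonnegative on $\{q\ge0\}$ iff $f\ge\tau q$ for some $\tau\ge0$ (Pólik and Terlaky, 2007).
- If the Hermitian forms $q_1,q_2$ are simultaneously positive somewhere, a Hermitian form $f$ is nonnegative on $\{q_1\ge0,\ q_2\ge0\}$ iff $f\ge\tau_1q_1+\tau_2q_2$ for some $\tau_1,\tau_2\ge0$ (Fradkov and Yakubovich, 1979).
- A real symmetric matrix polynomial of degree at most two is positive semi-definite on $[0,1]$ iff it equals $(I\ \ tI)S_0(I\ \ tI)^T+t(1-t)S_1$ with $S_0,S_1\ge0$ (Dette and Studden, 2002).

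The graph of a full block is $\{|w_k|\le|z_k|\}$. The second fact therefore covers two full blocks.

Now let $G_1$ be the factor of $G$ that belongs to one block. For any $r\ge0$, we claim that the *real* quadratic forms which are nonnegative on $G_1\times\mathbb R^r$ form an LMI set. For a full block this is the first fact. For a repeated block, cover $\partial\boldsymbol\delta_1$ by finitely many of its arcs and points. Each has the form $\{\alpha(t)/\beta(t):t\in[0,1]\}$ with complex affine $\alpha,\beta$, and its graph consists of the vectors $(\alpha(t)y,\beta(t)y)$. After splitting $y$ into real and imaginary parts, the third fact applies. This proves the claim, and $r=0$ settles $m=1$.

Finally let the second block be round, and regard it as a repeated block. As $\boldsymbol P$ is a finite intersection, it suffices to treat one circle $|\delta_2-c|=\rho$, where $\rho=0$ represents a point. Its graph is
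$$\{e^{i\theta}(cz+\rho\bar z,\,z):\ z\in\mathbb C,\ \theta\in\mathbb R\}.$$
Hermitian forms and $G_1$ are invariant under multiplication by $e^{i\theta}$. So the condition on the form $f$ of $P$ is
$$f(v,\ cz+\rho\bar z,\ z)\ge0\quad\text{for all }v\in G_1,\ z\in\mathbb C.\tag{5}$$
The left side is a real quadratic form which depends linearly on $P$, and $z$ is unconstrained. The claim with $r=2$ proves (a).

*(b) implies (c).* For each repeated block select an infinite boundary piece, choosing one that is not a whole circle if possible. Map the corresponding region to the closed unit disk by a Möbius map whose pole is not $0$. This map has the form $\delta\mapsto b+c\delta(1-a\delta)^{-1}$, with $1-a\delta\ne0$ on $\boldsymbol\delta_k$. Hence there is a well-posed $H_0$ with
$$\Delta\star H_0=\Delta',\tag{6}$$
where $\Delta'$ arises from $\Delta$ by applying these maps to the repeated blocks.

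Let $X$ be the graph of the set of all $\Delta'$. Up to the order of coordinates, $-\mathcal I(H_0)$ is the set $\mathcal F$ of Hermitian forms in $v=(w,z)$ which are positive on $X\setminus\{0\}$ and concave in $w$. By (b) and Lemma 9, all members of $\mathcal F$ are sums of squares from one space $U$ of the type required in (S).

The form $q=|z|^2-|w|^2$ is nonnegative on $X$. Put $Z=X\cap\{q=0\}$. If a Hermitian form $f$ is nonnegative on $Z$ and $\varepsilon>0$, Lemma 6 shows that $f+\varepsilon|v|^2+Kq\in\mathcal F$ for large $K$. Restrict to $Z$ and let $\varepsilon\to0$. By Lemma 7, $Z$ has property (S).

We have $Z=Z_1\times\dots\times Z_m$, and by Lemma 8 the following replacements of a factor preserve (S).

- For a full block, $Z_k=\{|w_k|=|z_k|\}$. A coordinate subspace cuts out a linear copy of $\mathsf T_1$. Unless the block is $1\times1$, another cuts out a copy of $\mathsf Q$.
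- If the selected piece of a repeated block is a whole circle, $Z_k$ is linearly isomorphic to $\mathsf T_{n_k}$. It can be cut down to $\mathsf T_1$, and to $\mathsf T_2$ if $n_k\ge2$.
- Otherwise cut down to $n_k=1$. The piece contains an arc which ends at an open gap. A linear change of $(w_k,z_k)$, acting as a Möbius map, sends this endpoint to $0$, an inner point of the arc to $1$, and a point of the gap to $\infty$. The piece becomes a set $\Gamma$ with $[0,1]\subset\Gamma\subset[0,\infty)$. Since $\Gamma\cup\Gamma^{-1}=[0,\infty]$, the union of two linear copies of the factor is $\mathsf R$. In turn, $\mathsf T_1=\mathsf R\cup\mathrm{diag}(1,-1)\mathsf R$.

So every block yields $\mathsf T_1$. A non-round full block yields $\mathsf Q$, and a non-round repeated block yields $\mathsf T_2$ or $\mathsf R$. Any factor can also be deleted by setting its coordinates to zero. If $m\ge3$, we conclude that $\mathsf T_1\times\mathsf T_1\times\mathsf T_1$ has (S). If $m=2$ and (c) fails, one of the other five cones of Theorem 2 has (S). Both conclusions contradict that theorem. ∎

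**Proof of Theorem 2.** Suppose the cone $X$ in question has (S). In Cases 1–5 we give a complex subspace $V$ and a Hermitian form $f\ge0$ on $X\cap V$ whose square root violates the Lipschitz estimate of Lemma 11. In each case $f$ vanishes if the first coordinate, $z_1$ or $x_1$, is zero. We may therefore set this coordinate to $1$ when checking $f\ge0$.

*Case 1:* $\mathsf T_1\times\mathsf T_1\times\mathsf T_1$, with coordinates $(z_k,w_k)$. Take
$$V:\ z_2=z_1+iw_1,\quad w_3=w_1+w_2,\quad z_3=4z_1+w_1+iw_3,\qquad f=\mathrm{Re}(w_2\bar z_1).$$
The first two factors give $w_1=r$ and $w_2=t(1+ir)$ with real $r,t$, so $f=t$. The third requires $0=\mathrm{Im}(w_3\bar z_3)=(4+r)rt-|w_3|^2$, that is,
$$(r-t)^2=r^2t(1-t).$$
This forces $t\ge0$. For small $t\ge0$ it is solved by $r=t/(1-\sqrt{t(1-t)})$. These points lie within $O(t)$ of the point with $r=t=0$, which is nonzero in each factor. But $\sqrt f=\sqrt t$, contradicting Lemma 11.

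*Case 2:* $\mathsf T_2\times\mathsf T_2$, with coordinates $(z,w)$ and $(z',w')$. Take
$$V:\ z_1'=z_1,\quad z_2=w_1,\quad z_2'=w_1'-2w_1-w_2,\quad w_2'=-w_2,\qquad f=\mathrm{Re}(w_1'\bar z_1).$$
Here $w=rz$ and $w'=tz'$ with real $r,t$, so $f=t$. The last equation of $V$ becomes $(r-t)^2=r^2t$, which forces $t\ge0$. The solutions $r=t/(1-\sqrt t)$ give the same contradiction.

*Case 3:* $\mathsf T_2\times\mathsf Q$. Take
$$V:\ u_0=z_1,\quad u_1=z_2+iw_2+\tfrac{1+i}2w_1,\quad u_2=2w_2,\qquad f=\mathrm{Re}(w_1\bar z_1).$$
Here $w=tz$ with real $t$, and $f=t$. The number $a=(1-it)u_1$ satisfies $\mathrm{Im}\,a=(1+t^2)\,\mathrm{Im}\,z_2+t(1-t)/2$. Hence the equation $2t\,\mathrm{Im}\,z_2=|u_1|^2$ of $\mathsf Q$ is equivalent to
$$|a-it|^2=t^3.$$
Again $t\ge0$. The solutions $a=i(t+t^{3/2})$ have $u_1=O(t)$ and $z_2=O(t)$, and we conclude as before.

*Case 4:* $\mathsf R\times\mathsf T_2$. Take
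$$V:\ z_1=x_1,\quad z_2=w_1-x_2,\quad w_2=0,\qquad f=\mathrm{Re}(w_1\bar x_1).$$
With $x=(1,\tau)$, $\tau\ge0$, and $w=tz$ we get $t(t-\tau)=0$ and $f=t\ge0$. The points with $t=0$ and $t=\tau$ have the same $x$. Both are within $O(\tau)$ of $z=(1,0)$, $w=0$. Their values of $\sqrt f$ differ by $\sqrt\tau$, contradicting Lemma 11.

*Case 5:* $\mathsf R\times\mathsf Q$. Take
$$V:\ u_0=x_1-ix_2,\quad u_2=x_2,\qquad f=\mathrm{Re}((x_2-u_1)\bar x_1).$$
For $x=(1,\tau)$ the equation of $\mathsf Q$ reads $|u_1|=\tau$, so $f\ge0$. The points $u=(1-i\tau,\pm\tau,\tau)$ are at distance $2\tau$, while their values of $\sqrt f$ differ by $\sqrt{2\tau}$. This contradicts Lemma 11.

*Case 6:* $\mathsf R\times\mathsf R$, with coordinates $(x_1,x_2)$ and $(x_3,x_4)$. For $\tau,\kappa>0$ and $\zeta\in\mathbb C\setminus\{0\}$ put
$$\phi(\tau,p)=(1,\ \tau,\ \zeta,\ \zeta\kappa\tau)\in X,\qquad p=(\zeta,\kappa).$$
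By Lemma 10 there are an even $d$ and a ball $\Omega$ such that the functions $g(\phi(\sigma^d,p))$, $g\in U$, extend analytically to $|\sigma|<\sigma_0$, $p\in\Omega$. After composing $U$ with an automorphism $\mathrm{diag}(1,1,\zeta_0,\zeta_0\kappa_0)$ of $X$ and shrinking, we may assume that $\Omega$ is centred at $(1,1)$. Choose a basis of this function space adapted to the order of vanishing in $\sigma$:
$$g_j=\sigma^{\nu_j}c_j(p)+O(\sigma^{\nu_j+1}),$$
with linearly independent leading terms $\sigma^{\nu_j}c_j(p)$.

Let $h$ be a Hermitian form which is nonnegative on $X$. For $0<\lambda<1$ the form $h\circ\mathrm{diag}(1,\lambda^{-d},1,\lambda^{-d})$ is also nonnegative on $X$. Evaluate its sum-of-squares representation at $(\lambda\sigma,p)$. This writes $h(\phi(\sigma^d,p))$ as a sum of squares of linear combinations of the functions $\lambda^{-\nu_j}g_j(\lambda\sigma,p)$. By Lemma 7 with $\lambda\to0$, it is a sum of squares of linear combinations of the leading terms. Since it is a polynomial of degree at most $2d$ in $\sigma$, only terms with $\nu_j\le d$ occur. Let $W$ be the span of these terms.

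For $b>0$ take
$$V_b:\ x_1+ix_2=x_3-ibx_4,\qquad f=\mathrm{Im}(x_4\bar x_2).$$
Consider a point $(\alpha y,\beta y,\alpha'y',\beta'y')$ of $X\cap V_b$ with $x_2x_4\ne0$. Then $y'/y$ is a positive multiple of $(\alpha+i\beta)(\alpha'+ib\beta')$. Hence $f\ge0$ on $X\cap V_b$. By Lemma 6, $f+\varepsilon|x|^2$ agrees on $V_b$ with a form which is nonnegative on $X$. By Lemma 7, $f\circ\phi$ is thus a sum of squares of elements of $W$ on the set of parameters with $\phi\in V_b$.

For $\kappa$ in a fixed interval around $1$ and small $\tau=\sigma^d$, these parameters satisfy
$$\zeta=\frac{1+i\tau}{1-ib\kappa\tau}=1+i(1+b\kappa)\tau+O(\tau^2),\qquad f=\kappa(1+b\kappa)\tau^3+O(\tau^4).$$
Let $c_j'(\kappa)$ be the derivative of $c_j$ with respect to $\mathrm{Im}\,\zeta$ at $(1,\kappa)$. Then
$$\sigma^{\nu_j}c_j(\zeta,\kappa)=\sigma^{\nu_j}c_j(1,\kappa)+(1+b\kappa)\sigma^{\nu_j+d}c_j'(\kappa)+O(\sigma^{2d}).$$
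Each function being squared is $O(\sigma^{3d/2})$. As $\nu_j\le d<3d/2<2d$, its coefficient of $\sigma^{3d/2}$ is $1+b\kappa$ times a linear combination of the $c_j'$. Comparing coefficients of $\sigma^{3d}$ gives
$$\frac{\kappa}{1+b\kappa}\in\mathrm{span}\{c_j'(\kappa)c_k'(\kappa)\}\quad\text{for all }b>0.$$
The space on the right is finite-dimensional and independent of $b$. The functions on the left are linearly independent, since their poles differ. This is a contradiction. ∎

The gap already occurs for the standard gain specification.

*Corollary 3.* Suppose (c) fails, and let $\boldsymbol P$ be any LMI set of multipliers satisfying (3). Then there is a well-posed complex $H$ with $\|\Delta\star H\|<1$ on $\boldsymbol\Delta_c$ for which (4), with $P_p=\mathrm{diag}(-I,I)$, has no solution in $\boldsymbol P$.

**Proof.** Suppose not, and let (2) hold for a well-posed $H$ and $P_p=\begin{pmatrix}Q&S\\S^*&R\end{pmatrix}$. By compactness we can increase $R$ slightly to achieve $R>0$ while retaining (2). Then
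$$\pi=|R^{1/2}\eta+R^{-1/2}S^*\xi|^2-\xi^*(SR^{-1}S^*-Q)\xi,$$
and (2) forces $SR^{-1}S^*-Q>0$. A change of the performance signals turns this into the gain specification. So (4) is solvable in $\boldsymbol P$, also for the original $R$. Thus $\boldsymbol P$ is exact, contrary to Theorem 1. ∎

Theorem 1 also applies to any relaxation hierarchy whose LMIs are jointly affine in the index and the decision variables. If (c) fails, no finite level certifies all of $\mathcal I(H_0)$ for the single plant (6).

The first two cases of (c) are known in substance (Packard and Doyle, 1993; Meinsma *et al.*, 1997; Scherer, 2003; Iwasaki and Hara, 2005). To our knowledge the third case and the converse are new. The passage from LMI descriptions to sums of squares is due to Gouveia *et al.* (2013) and Scheiderer (2018), and we use the semialgebraic form of Fawzi (2021). Expansion at a generic point and rescaling were used for nonnegative polynomials, separable states and copositive matrices in (Scheiderer, 2018; Fawzi, 2021; Bodirsky *et al.*, 2022). That singular points obstruct particular sum-of-squares hierarchies appears in (Gouveia and Netzer, 2011). In Cases 1–5, symmetry moves a singular section to a point where any proposed LMI description is regular. Reformulations by nonlinear changes of variables, as in (Lee, 2026), are a different question.

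## 4. EXACT TESTS ON THE WHOLE FREQUENCY AXIS

Let $N$ map $(w,\xi)$ to $(z,\eta)$, with a realization $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ of order $n$ and $\mathcal A$ Hurwitz. For time-invariant uncertainties, robust performance asks for (1) and (2) with $H=N(i\omega)$ for all $\omega\in\mathbb R\cup\{\infty\}$.

If $w$ and $z$ are scalar, the normalization (5) has a direct system interpretation. Let $\tilde N(s)=\overline{N(-\bar s)}$, with entrywise conjugation. It has the realization $(-\bar{\mathcal A},-\bar{\mathcal B},\bar{\mathcal C},\bar{\mathcal D})$ and equals $N(-s)$ for real data. Mark its signals with tildes and connect the two systems by
$$w=\tilde z,\qquad\tilde w=z.$$
This defines a system $\hat N$ from $(\xi,\tilde\xi)$ to $(\eta,\tilde\eta)$, with a realization $(\hat A,\hat B,\hat C,\hat D)$ of order $2n$. Let $\hat P_p$ be the index which applies $P_p$ to $(\xi,\eta)$ and $\bar P_p$ to $(\tilde\xi,\tilde\eta)$ and adds the results.

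*Theorem 4.* Let $\boldsymbol\Delta_c=\{\delta\in\mathbb C:|\delta|\le1\}$ and $\|N_{11}\|_\infty<1$. For a performance channel of any size, (2) holds at all frequencies if and only if there is a Hermitian $2n\times2n$ matrix $\mathcal X$ with
$$\begin{pmatrix}\hat A^*\mathcal X+\mathcal X\hat A&\mathcal X\hat B\\ \hat B^*\mathcal X&0\end{pmatrix}+\begin{pmatrix}0&I\\ \hat C&\hat D\end{pmatrix}^*\hat P_p\begin{pmatrix}0&I\\ \hat C&\hat D\end{pmatrix}<0.\tag{7}$$
Moreover, at every frequency,
$$\max_{|\delta|\le1}\|\delta\star N(i\omega)\|=\|\hat N(i\omega)\|.\tag{8}$$

**Proof.** Fix $\omega$ and put $H=N(i\omega)$. The interconnection reads
$$z=Aw+B\xi,\quad w=\bar Az+\bar B\tilde\xi,\quad \eta=Cw+D\xi,\quad\tilde\eta=\bar Cz+\bar D\tilde\xi.\tag{9}$$
It is uniquely solvable since $|A|<1$. As this holds at all frequencies including $\infty$, the system $\hat N$ is well defined and $\hat A$ has no imaginary eigenvalues.

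Let $h(\xi,\tilde\xi)$ be the value of $\hat P_p$ on the solution of (9). Conjugate all signals and swap $w\leftrightarrow z$, $\xi\leftrightarrow\tilde\xi$, $\eta\leftrightarrow\tilde\eta$. This antilinear involution preserves (9) and $h$, and its fixed inputs are those of the form $(\xi,\bar\xi)$. Every input equals $a+ib$ with fixed $a,b$. Invariance gives $h(a+ib)=h(a-ib)$, and hence $h(a+ib)=h(a)+h(b)$. So $h$ is negative definite iff $h(\xi,\bar\xi)<0$ for all $\xi\ne0$.

For a fixed input, uniqueness gives $w=\bar z$ and $h=2\pi(\xi,\eta)$. In particular $w=\delta z$ for some $|\delta|=1$. Conversely, any solution of the uncertain loop with $|\delta|=1$ can be multiplied by a unimodular number to achieve $w=\bar z$. It then solves (9) with $\tilde\xi=\bar\xi$.

Therefore $h$ is negative definite iff (2) holds for $|\delta|=1$. By the maximum principle this is equivalent to (2) on the disk. The choice $P_p=\mathrm{diag}(-\gamma^2I,I)$ gives (8). Finally, the strict KYP Lemma states that, for $\hat A$ without imaginary eigenvalues, $h$ is negative definite at all $\omega\in\mathbb R\cup\{\infty\}$ iff (7) is solvable (Rantzer, 1996; Iwasaki and Hara, 2005). ∎

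With complex data admitted, a test of this kind exists only for a single round block.

*Corollary 5.* Consider stable plants $N$ with complex state-space data which satisfy (1) at all frequencies. If $\boldsymbol\Delta_c$ is a single round block, the indices satisfying (2) at all frequencies form an LMI set for every such $N$. For every other structure of Section 2, this fails for some $N$ of order two.

**Proof.** The variable $\lambda=(1-s)/(1+s)$ runs through the unit circle as $s$ runs through $i\mathbb R\cup\{\infty\}$. A realization of $N$ in $\lambda$ gives $\Delta\star N=\mathrm{diag}(\lambda I_n,\Delta)\star H$ with a well-posed $H$. The first claim now follows from Theorem 1. For any other $\boldsymbol\Delta_c$, the structure $\mathrm{diag}(\lambda I_2,\Delta)$ violates (c). In (6) we may leave $\lambda$ unchanged. Then $H_0$ corresponds to a stable plant of order two with $\Delta\star N=\mathrm{diag}(\frac{1-s}{1+s}I_2,\Delta')$. ∎

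## 5. AN EXAMPLE

For $a>0$ let
$$N(s)=\begin{pmatrix}0&\frac{s}{s+1}\\[2pt] \frac a{s+a}&0\end{pmatrix},\qquad P_p=\mathrm{diag}(-\gamma^2,1),\qquad|\delta|\le1.$$
The standard relaxation for the structure $\mathrm{diag}(\lambda I_2,\delta)$ uses one constant scaling $\tau$ for $\delta$. It requires $|N_{21}(i\omega)|^2<\tau$ and $\tau|N_{12}(i\omega)|^2<\gamma^2$ at all frequencies, and hence $\gamma>1$.

The matrix $\hat N$ is off-diagonal, with entries $N_{21}(s)N_{12}(-s)$ and $N_{21}(-s)N_{12}(s)$. Its norm peaks at $\omega=\sqrt a$ with value $a/(1+a)$. Thus (7), with a $4\times4$ unknown, is feasible exactly for $\gamma>a/(1+a)$. As $a\to0$, the classical scalings lose an unbounded factor on a structure that has an exact LMI test.

## 6. CONCLUSIONS

For full and bounded repeated blocks and well-posed complex plants, we have determined when robust performance has an exact LMI relaxation. Besides the classical cases, this happens only for one block combined with a round scalar. In particular, the worst-case gain under one scalar dynamic uncertainty is the $L_\infty$-norm of a system of twice the order. For all other structures every fixed LMI multiplier set is conservative, which explains the need for instance-wise exactness tests such as that of Scherer (2003). We have not classified general convex-hull blocks. The positive results apply to real data, but the negative ones are not claimed if plant and index are restricted to be real.

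## 7. AUXILIARY RESULTS

*Lemma 6.* Let $f,q$ be Hermitian forms and $X$ a closed cone. Suppose $q\ge0$ on $X$, and $f>0$ at all nonzero points of $X\cap\{q=0\}$. Then $f+Kq>0$ on $X\setminus\{0\}$ for all large $K$.

**Proof.** On the compact set of unit vectors of $X$ with $f\le0$, the form $q$ is bounded away from zero. ∎

*Lemma 7.* Let $g^\nu\to g$ be pointwise convergent maps from a set to $\mathbb R^r$, and let the components of $g$ be linearly independent. If $|M_\nu g^\nu|^2\to f$ pointwise for real $r\times r$ matrices $M_\nu$, then $f=|Mg|^2$ for some $M$. In particular, the sums of squares from a fixed finite-dimensional function space are closed under pointwise limits.

**Proof.** Choose $r$ points at which the values of $g$ form a basis of $\mathbb R^r$. Evaluation there shows that $M_\nu$ is bounded. Pass to a convergent subsequence. ∎

*Lemma 8.* Property (S) is preserved by linear isomorphisms, by finite unions and by intersection with a complex subspace $V$. In the last case the restriction of the same space $U$ can be used.

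**Proof.** The first claim is clear. For $X_1\cup X_2$, extend the functions of $U_1$ and of $U_2|_{X_2\setminus X_1}$ by zero and take their span. If $f\ge0$ on $X\cap V$, then $f+\varepsilon|v|^2+K\,\mathrm{dist}(v,V)^2\ge0$ on $X$ for large $K$, by Lemma 6. Restrict to $X\cap V$ and apply Lemma 7 as $\varepsilon\to0$. ∎

*Lemma 9.* Let $\mathcal F$ be a nonempty LMI set of Hermitian forms which are nonnegative on a semialgebraic set $X$. Then all members of $\mathcal F$ are sums of squares from one finite-dimensional space of real semialgebraic functions on $X$ that are bounded on bounded sets.

**Proof.** Write $\mathcal F=\{f_y:L(y)\ge0\}$, with $f_y$ and the real symmetric matrix $L(y)$ affine in $y$. Restrict $y$ to the affine hull of the feasible set and remove the common kernel of the matrices $L(y)$. Then $L(y_0)>0$ for some $y_0$. Append a diagonal entry $1$ to $L$.

For $v\in X$, the affine function $y\mapsto f_y(v)$ is nonnegative on the feasible set. By semidefinite duality there is $M\ge0$ with $f_y(v)=\mathrm{Tr}(L(y)M)$ for all $y$. The solution $M(v)$ of least Frobenius norm is semialgebraic in $v$. Setting $y=y_0$ shows that it is bounded on bounded sets. For feasible $y$,
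$$f_y(v)=\|L(y)^{1/2}M(v)^{1/2}\|_F^2 .$$
So the entries of $M(v)^{1/2}$ span the required space. ∎

The next statement is a standard form of Puiseux's theorem with parameters.

*Lemma 10.* Let $g:(0,1)\times\Omega_0\to\mathbb R^r$ be bounded and semialgebraic, where $\Omega_0$ is an open ball. Then there are an even $d>0$, some $\sigma_0>0$ and an open ball $\Omega\subset\Omega_0$ such that $g(\sigma^d,p)$, defined for $0<\sigma<\sigma_0$, extends analytically to $(-\sigma_0,\sigma_0)\times\Omega$.

**Proof.** Each component of $g$ is a root of a nonzero square-free polynomial $F(\tau,p,\cdot)$. It is also continuous off the zero set of a nonzero polynomial in $(\tau,p)$. Multiply the latter polynomials by the leading coefficients and discriminants of all the $F$. The product is $\tau^kE(\tau,p)$ with $E(0,\cdot)\not\equiv0$. Choose $p_0\in\Omega_0$ and a small complex polydisk around $(0,p_0)$ on which $E\ne0$.

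Over the part $\tau\ne0$ of this polydisk, whose fundamental group is $\mathbb Z$, the roots of each $F$ form a finite unramified covering. For a suitable even $d$ they are therefore single-valued holomorphic functions of $(\sigma,p)$, where $\tau=\sigma^d$, with at most a pole along $\sigma=0$. By continuity each component of $g$ coincides with one root for real $p$ and $\sigma>0$. Boundedness excludes the pole. ∎

*Lemma 11.* Let $Y$ be a product of cones $\mathsf T_n$ and $\mathsf Q$, and let $y_0\in Y$ be nonzero in each factor. Suppose $X=Y$ or $X=\mathsf R\times Y$ has property (S). Let $V$ be a complex subspace and $f$ a Hermitian form which is nonnegative on $X\cap V$. Then there is a constant $c$ with
$$\big|\sqrt{f(v)}-\sqrt{f(v')}\big|\le c\,|y-y'|$$
whenever $y,y'$ are near $y_0$ and $v,v'\in X\cap V$. Here $v=y$, $v'=y'$ if $X=Y$. If $X=\mathsf R\times Y$, then $v=(1,\tau,y)$, $v'=(1,\tau,y')$, and the estimate is uniform in small $\tau>0$.

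**Proof.** Let $Y^\circ$ be the set of points of $Y$ which are nonzero in each factor. The linear automorphisms of $Y$ act transitively on $Y^\circ$. For $\mathsf T_n$ use $GL_2(\mathbb R)\otimes GL_n(\mathbb C)$, and for $\mathsf Q$ use Witt's theorem. Since the semialgebraic set $Y^\circ$ has a smooth point, it is a smooth manifold. The local inverse of the projection onto a tangent space is a semialgebraic bi-Lipschitz chart $\psi$.

Collect a basis of $U$ in the vector $g$, and apply Lemma 10 to $g(\psi(p))$ or to $g(1,\tau,\psi(p))$. It follows that $g$ is Lipschitz in $y$ near some point of $Y^\circ$, uniformly for small $\tau$. Composing $U$ with an automorphism of $Y$ gives another space as in (S), so we may assume that this point is $y_0$. By Lemma 8, $\sqrt f=|Mg|$ on $X\cap V$ for a constant matrix $M$. The estimate follows. ∎
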